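\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\Pn}{\widehat{\mathbb P}_n}
\newcommand{\Pt}{\mathbb P_{\mathrm{test}}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Quant}{\operatorname{Quant}}

\title{Conformal Prediction under Optimal Transport Distribution Shifts:\\ Sharp Coverage beyond L\'evy--Prokhorov}
\author{Claude}
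\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A natural way to protect a conformal prediction set against distribution shift is to threshold the score at its worst-case quantile over a ball around the calibration data. Aolaritei, Wang, Zhu, Jordan and Marzouk proved that, for L\'evy--Prokhorov (LP) balls, this set has coverage at least $1-\alpha-O(1/n)$. We extend their theorem to every optimal transport cost, with an arbitrary score and no condition on dimension, densities or moments. The coverage is at least $1-\alpha-\kappa\sqrt{p(1-p)/(2\pi n)}-9/n$, where $\kappa\in[0,1]$ and $p\le\alpha$ are explicit in terms of the cost, the radius and $\alpha$. For every cost that is a nondecreasing function of a norm, this is the exact worst case up to $O(1/n)$. LP balls have $\kappa=0$, and Wasserstein balls of any finite order have $\kappa=1$ and $p=\alpha$. We also show that enlarging the radius by any fixed factor restores an $O(1/n)$ loss, and that when $\kappa>0$ no nontrivial threshold rule has worst-case coverage uniformly within $o(1/(\sqrt n\log n))$ of $1-\alpha$.
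\end{abstract}

\section{Introduction}

Conformal prediction turns a score function and $n$ calibration points into a prediction set whose coverage is guaranteed in finite samples \cite{vovk}. The guarantee comes from a symmetry between the calibration points and the test point. It is lost when the test point follows a different distribution.

If the test distribution is only known to lie in a ball around the calibration distribution, one can replace the empirical quantile of the scores by the largest quantile found in the same ball around the empirical distribution. Aolaritei, Wang, Zhu, Jordan and Marzouk \cite{source} analyzed this rule for L\'evy--Prokhorov (LP) balls, in which every point may move by $\varepsilon$ and a fraction $\rho$ of the mass may move anywhere. Their main theorem shows that the rule loses only $O(1/n)$ in coverage.

An LP ball is an optimal transport ball whose cost takes two values. For this reason its worst-case quantile is a single shifted order statistic, to which the usual rank argument applies. When the cost grows with the displacement, as it does for Wasserstein distances, the worst-case quantile depends on the positions of many calibration points. It also involves a Lagrange multiplier that is fitted to those same points. The rank argument then no longer applies.

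In this paper we determine the worst-case coverage of the rule for general costs. Our contributions are the following.
\begin{enumerate}
\item \textbf{Coverage for every transport cost.} Theorem~\ref{thm:main} gives an explicit finite-sample bound for any lower semicontinuous cost on a Polish space and any Borel score. For the LP cost it reduces exactly to the main theorem of \cite{source}. It yields sets with coverage $1-\alpha$ under Wasserstein shifts, with or without additional outliers, and needs no further data splitting.
\item \textbf{The exact worst case.} For every radial cost, the bound is attained up to $O(1/n)$ (Theorem~\ref{thm:sharp}). For Wasserstein balls the worst-case coverage is
\[
1-\alpha-\sqrt{\frac{\alpha(1-\alpha)}{2\pi n}}+O\Big(\frac1n\Big),
\]
whatever the finite order, the radius and the dimension. LP costs are the only radial costs for which the $n^{-1/2}$ term always vanishes.
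\item \textbf{Limits for other rules.} When the $n^{-1/2}$ term is present, every nontrivial threshold rule misses the level $1-\alpha$, from above or from below, by at least order $1/(\sqrt n\log n)$ on some distribution (Theorem~\ref{thm:any}).
\end{enumerate}

\subsection{Related Work}

Reweighting methods \cite{tibshirani,barber} and online methods \cite{gibbs} handle shift through weights on the calibration data or through feedback. We use only a bound on the size of the shift. Three lines of work are close to ours.

\medskip\noindent\emph{Ambiguity Sets.} Cauchois et al.\ \cite{cauchois} developed worst-case quantiles for conformal prediction under $f$-divergence shifts. The rule and the question that we study come from \cite{source}. Long et al.\ \cite{long} later obtained calibration-conditional guarantees for LP and $\infty$-Wasserstein shifts. Norm-bounded perturbations of each input are treated in \cite{gendler,zargarbashi}. The papers \cite{wrcp,ramos} use Wasserstein distances to bound the coverage gap of the ordinary conformal set.

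\medskip\noindent\emph{General Transport Costs.} The dual formula for a worst-case probability over a transport ball is well known \cite{blanchet,gao,chen}. The closest statistical result is due to Xu, Lanzetti and Paccagnan \cite{xu}. They combine this formula with a uniform confidence band to certify, with high probability and for all radii at once, the worst-case miscoverage of a given set. Turning such a certificate into a marginal guarantee costs the failure probability plus the width of the band. We instead study marginal coverage at one radius, and find its exact leading constant. Neither statement implies the other. One could also fix the multiplier on separate data and apply conformal risk control \cite{crc}, as is done for optimized certainty equivalents (see \cite{huang}). Our results measure the exact worst-case price of omitting that extra split.

\medskip\noindent\emph{Random Knapsacks.} The empirical worst case is a fractional knapsack problem. The Bruss--Robertson inequality \cite{bruss} bounds the expected value of a random knapsack from above by its deterministic relaxation. Gaps of order $\sqrt n$ between the two are familiar from the multi-secretary problem \cite{arlotto}. We need a distribution-free bound on such a gap with the sharp constant, which is Proposition~\ref{prop:deletion}.

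\subsection{Mathematical Notation}

Let $\cZ$ be a Polish space and $s:\cZ\to\RR$ a Borel score. The choice $\cZ=\mathcal X\times\mathcal Y$ models shifts of the data. The choice $\cZ=\RR$ with $s(z)=z$ models shifts of the scores. For a distribution $\QQ$ on $\cZ$, put $\Quant(\beta;\QQ):=\inf\{t:\QQ(s\le t)\ge\beta\}$. We write $\Gamma(\PP,\QQ)$ for the set of couplings, $\mathrm{TV}$ for total variation distance, $x_+:=\max\{x,0\}$, and $\bar\Phi$ for the standard normal upper tail. Throughout, $\alpha\in(0,1/2]$ and $N:=n+1$. We use the conventions $x/\infty=0$ for finite $x$, $\infty/\infty=1$, and $0\cdot\infty=0$.

\subsection{Preliminaries in Conformal Prediction}

The calibration points $Z_1,\dots,Z_n$ are i.i.d.\ from $\PP$, with empirical distribution $\Pn$. The test point $Z_{\mathrm{test}}\sim\Pt$ is independent of them. A threshold $\widehat q$ computed from the calibration points defines the prediction set $\{y:s(x,y)\le\widehat q\}$. Its \emph{coverage} is $\Prob\{s(Z_{\mathrm{test}})\le\widehat q\}$, where the probability is over all $N$ points.

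The main theorem of \cite{source} concerns an LP shift of the scores with parameters $(\varepsilon,\rho)$. It states that $\widehat q=\Quant(1-\alpha+\rho;\Pn)+\varepsilon$ satisfies
\begin{equation}\label{eq:source}
\Prob\{s(Z_{\mathrm{test}})\le\widehat q\}\ \ge\ \frac{\lceil n(1-\alpha+\rho)\rceil}{n+1}-\rho .
\end{equation}
Exchangeability of the calibration points alone is not enough for \eqref{eq:source}, which is why we take them i.i.d. Indeed, if they are all copies of one continuous variable and $\varepsilon=\rho=0$, the coverage is $1/2$.

\section{Optimal Transport Distribution Shifts}\label{sec:shifts}

Let $c:\cZ\times\cZ\to[0,\infty]$ be lower semicontinuous with $c(z,z)=0$, and let $r>0$. The ambiguity set is
\[
\BB_{c,r}(\PP):=\Big\{\QQ:\ \min_{\gamma\in\Gamma(\PP,\QQ)}\int c\,\mathrm d\gamma\le r\Big\}.
\]
The minimum is attained by \cite[Theorem~4.1]{villani}. We assume that $c$ takes some value that is at least $r/\alpha$. Otherwise the budget suffices to move more than $\alpha$ of the empirical mass to any given point, and the prediction set below contains every label.

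\begin{definition}[Range of the cost]\label{def:range}
Let
\[
a:=\inf\{c(z,z'):\ c(z,z')\ge r/\alpha\},\qquad b:=\sup_{z,z'}c(z,z'),
\]
and
\[
\kappa:=1-\frac ab\in[0,1],\qquad p:=\frac ra\in[0,\alpha],\qquad \Delta_n:=\kappa\sqrt{\frac{p(1-p)}{2\pi n}} .
\]
\end{definition}

As we will see, $[a,b]$ contains the cost of the last unit of mass that an adversary moves across the threshold. The parameter $\kappa$ measures how much that cost can vary. On a normed space the main examples are as follows, with $x=\|z-z'\|$.

\begin{center}
\begin{tabular}{llcc}
\hline
Shift model & Cost and budget & $\kappa$ & $p$\\
\hline
L\'evy--Prokhorov & $\one\{x>\varepsilon\}$, \ $r=\rho\le\alpha$ & $0$ & $\rho$\\
$\infty$-Wasserstein & $\infty\cdot\one\{x>\varepsilon\}$, \ any $r$ & $0$ & $0$\\
Two scales, $\varepsilon_1<\varepsilon_2$ & $\one\{x>\varepsilon_1\}+\one\{x>\varepsilon_2\}$, \ $r\le\alpha$ & $1/2$ & $r$\\
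Truncated Wasserstein & $\min\{x,b\}$, \ $r\le\alpha b$ & $1-r/(\alpha b)$ & $\alpha$\\
$\ell$-Wasserstein, $1\le\ell<\infty$ & $x^\ell$, \ any $r$ & $1$ & $\alpha$\\
\hline
\end{tabular}
\end{center}

\section{Worst-Case Quantile and Miscoverage Counts}\label{sec:wc}

This section describes the threshold and gives the two inequalities behind the main theorem. Appendix~\ref{sec:proofs} contains the proofs of all results.

\begin{definition}[Worst-case quantile]
The empirical worst-case quantile is
\[
\widehat q_{\alpha,r}:=\sup_{\QQ\in\BB_{c,r}(\Pn)}\Quant(1-\alpha;\QQ)\in(-\infty,\infty].
\]
\end{definition}

The event $\{\widehat q_{\alpha,r}>t\}$ is the projection of a Borel set of pairs (sample, coupling). Hence $\widehat q_{\alpha,r}$ is universally measurable.

For $t\in\RR$, call $d_t(z):=\inf\{c(z,z'):s(z')>t\}$ the \emph{price} of $z$. Given calibration points $z_1,\dots,z_n$, define
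\[
\Psi_t(L):=\frac{nr}{L}+\sum_{j=1}^n\Big(1-\frac{d_t(z_j)}{L}\Big)_+,\qquad L\in(0,\infty].
\]
The next statement is the known duality \cite{blanchet,gao,chen}, together with the location of the multiplier.

\begin{proposition}[Dual description]\label{prop:dual}
Let $k:=\lfloor n\alpha\rfloor$ and $t\in\RR$.
\begin{itemize}
\item[(i)] If $\Psi_t(L)\le n\alpha$ for some $L\in(0,\infty]$, then $\widehat q_{\alpha,r}\le t$.
\item[(ii)] If $\widehat q_{\alpha,r}\le t$ and $\{s>t\}\ne\emptyset$, then the $(k+1)$-th smallest price $L$ lies in $[a,b]$ and satisfies $\Psi_t(L)\le n\alpha$.
\end{itemize}
\end{proposition}

Given the prices, the threshold can therefore be found by sorting and bisection. For $\ell$-Wasserstein shifts of the scores $S^{[1]}\ge\dots\ge S^{[n]}$, it is the solution $t$ of
\begin{equation}\label{eq:root}
\sum_{j=1}^{k}\big(t-S^{[j]}\big)_+^\ell+(n\alpha-k)\big(t-S^{[k+1]}\big)_+^\ell=nr .
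\end{equation}

\begin{remark}[Enclosing the ball in an LP ball]
By Markov's inequality, a $1$-Wasserstein ball of radius $r$ lies in the LP ball with parameters $(\varepsilon,r/\varepsilon)$, so \eqref{eq:source} could be applied to it. The resulting loss does not vanish with $n$. For scores uniform on $[0,1]$ and $r\le\alpha^2/2$, the best $\varepsilon$ gives the limiting threshold $1-\alpha+2\sqrt r$. The solution of \eqref{eq:root} tends to $1-\alpha+\sqrt{2r}$.
\end{remark}

Ordinary conformal validity follows by counting how many of $N$ points are missed when each is left out in turn. The following deterministic inequality performs this count when the point left out is also displaced.

\begin{proposition}[Leave-one-out count]\label{prop:count}
Let $(z_i,z_i')_{i=1}^N$ be pairs with $C_i:=c(z_i,z_i')<\infty$. Let $q_i$ be the threshold $\widehat q_{\alpha,r}$ computed from $(z_j)_{j\ne i}$, and let $R:=\{i:s(z_i')>q_i\}$. Then
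\[
|R|\le 1+n\alpha+\frac1b\Big(\sum_{i=1}^NC_i-nr\Big)+\kappa\,D_p\Big(\frac{C_1}a,\dots,\frac{C_N}a\Big),
\]
where
\[
D_p(\xi_1,\dots,\xi_N):=\sup_{0\le\lambda\le1}\Big\{\sum_{i=1}^N\min\{\lambda\xi_i,1\}-\lambda np\Big\}\ge0 .
\]
\end{proposition}

Under a coupling of $\PP$ and $\Pt$, the realized costs $C_i$ respect the budget only on average. The term $D_p$ accounts for the overrun: it is at most the number of terms that must be deleted to bring $\sum_i\xi_i$ down to $np$. Its mean can be bounded without any assumption on the variance of the $\xi_i$.

\begin{proposition}[Deletion inequality]\label{prop:deletion}
Let $0<p\le1/2$, and let $\xi_1,\dots,\xi_N$ be i.i.d.\ and nonnegative with mean $\mu\le p$. Then
\[
\frac1N\,\EE D_p(\xi_1,\dots,\xi_N)\le\sqrt{\frac{p(1-p)}{2\pi n}}+\frac8n .
\]
If $(1+\eta)\mu\le p$ for some $\eta>0$, the left side is also at most $\frac1n\big(1+\frac1{2\eta}\big)$.
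\end{proposition}

Bernoulli variables attain the leading term.

\section{Distributionally Robust Conformal Prediction}\label{sec:main}

Averaging the count over a coupling of $\PP$ and $\Pt$ gives our main result.

\begin{theorem}[Conformal prediction under optimal transport shifts]\label{thm:main}
If $\Pt\in\BB_{c,r}(\PP)$, then for every $n\ge1$,
\begin{equation}\label{eq:main}
\Prob\{s(Z_{\mathrm{test}})\le\widehat q_{\alpha,r}\}\ \ge\ \frac{n(1-\alpha)-r/b}{n+1}-\kappa\bigg(\sqrt{\frac{p(1-p)}{2\pi n}}+\frac8n\bigg).
\end{equation}
If $\Pt\in\BB_{c,r/(1+\eta)}(\PP)$ for some $\eta>0$, then also
\begin{equation}\label{eq:slack}
\Prob\{s(Z_{\mathrm{test}})\le\widehat q_{\alpha,r}\}\ \ge\ \frac{n(1-\alpha)-r/b}{n+1}-\frac\kappa n\Big(1+\frac1{2\eta}\Big).
\end{equation}
\end{theorem}

Since $r/b\le\alpha$, the first term in both bounds is at least $1-\alpha-1/(n+1)$. Neither bound depends on $\PP$, on the score or on the dimension. In particular, a shift of the data needs no Lipschitz condition on $s$, although computing the prices may then be hard. Replacing the prices in $\Psi_t$ by lower bounds preserves the implication in Proposition~\ref{prop:dual}(i), and hence the coverage. By \eqref{eq:slack}, a loss of order $n^{-1/2}$ can be caused only by test distributions near the boundary of the ball. We have not optimized the constant $8$.

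The level can be corrected in two ways. Both allow an additional global perturbation, as in the outlier-robust Wasserstein balls of \cite{nietert}. This extends the local-plus-global model of \cite{source} to local perturbations that are bounded only on average.

\begin{corollary}[$1-\alpha$ coverage]\label{cor:level}
Suppose that $\mathrm{TV}(\widetilde\PP,\Pt)\le\rho$ for some $\widetilde\PP\in\BB_{c,r}(\PP)$ and $\rho\ge0$. Each of the following thresholds has coverage at least $1-\alpha$, provided that $\beta>0$:
\begin{itemize}
\item[(i)] $\widehat q_{\beta,r}$ with $\beta=\alpha-\rho-\Delta_n-(1+8\kappa)/n$;
\item[(ii)] $\widehat q_{\beta,(1+\eta)r}$ with $\beta=\alpha-\rho-\big(2+\frac1{2\eta}\big)/n$, for any $\eta>0$.
\end{itemize}
\end{corollary}

We next record the two extreme cases $\kappa=0$ and $\kappa=1$.

\begin{corollary}[LP and Wasserstein shifts]\label{cor:special}
Let $\Pt\in\BB_{c,r}(\PP)$.
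\begin{itemize}
\item[(i)] For the LP cost with $r=\rho\in(0,\alpha]$, on the data or on the scores, $\widehat q_{\alpha,r}$ satisfies \eqref{eq:source}. For the $\infty$-Wasserstein cost it satisfies \eqref{eq:source} with $\rho=0$.
\item[(ii)] For the $\ell$-Wasserstein cost, and indeed for every cost, the coverage of $\widehat q_{\alpha,r}$ is at least
\[
1-\alpha-\sqrt{\frac{\alpha(1-\alpha)}{2\pi n}}-\frac9n .
\]
\end{itemize}
\end{corollary}

The restriction $\alpha\le1/2$ is not used when $\kappa=0$, so (i) holds for all $\alpha\in(0,1)$. For $\alpha=0.1$ the loss in (ii) is at most $0.12/\sqrt n+9/n$, which is $0.0021$ at $n=10^4$.

\section{Sharpness}\label{sec:sharp}

In this section $\cZ$ is a nonzero finite-dimensional normed space and the cost is \emph{radial}: $c(z,z')=g(\|z-z'\|)$, with $g$ nondecreasing, lower semicontinuous and $g(0)=0$. Let $\mathrm{Cov}_n^\star$ be the infimum of the coverage of $\widehat q_{\alpha,r}$ over all Borel scores $s$, all $\PP$ and all $\Pt\in\BB_{c,r}(\PP)$.

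\begin{theorem}[Exact worst-case coverage]\label{thm:sharp}
For every radial cost and every $n\ge1$,
\[
1-\alpha-\Delta_n-\frac9n\ \le\ \mathrm{Cov}_n^\star\ \le\ 1-\alpha-\Delta_n+\frac2n .
\]
For the $\ell$-Wasserstein cost on $\cZ=\RR$, the same bounds hold with the score fixed to $s(z)=z$.
\end{theorem}

Thus the $O(1/n)$ loss in \eqref{eq:source} fails for Wasserstein shifts even in the one-dimensional setting of \cite{source}. In fact it characterizes their model.

\begin{corollary}[Characterization of LP costs]\label{cor:char}
Fix $\alpha$ and a nonzero radial cost. Then $\mathrm{Cov}_n^\star\ge1-\alpha-O(1/n)$ holds for every $r$ allowed in Section~\ref{sec:shifts} if and only if $g(x)=b\cdot\one\{x>\varepsilon\}$ for some $\varepsilon\ge0$ and $b\in(0,\infty]$.
\end{corollary}

Finally, we ask whether another rule could be accurate to $O(1/n)$. For LP shifts of a continuous score distribution, the rule of \cite{source} is. Shifting the scores by $\varepsilon$ and sending the lowest $\rho$ of the mass far to the right shows that its worst-case coverage is $\EE(U-\rho)_+=1-\alpha+O(1/n)$, where $U$ is the $\lceil n(1-\alpha+\rho)\rceil$-th smallest of $n$ uniform variables. When $\kappa>0$ this accuracy is impossible. We must exclude rules that randomize between the empty set and the full set, since these have exact coverage under any shift.

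\begin{theorem}[No rule is accurate to $O(1/n)$]\label{thm:any}
Let $c$ be radial with $\kappa>0$. There are a score $s$ with minimum $0$ and maximum $1$, a family of distributions $(\PP_\theta)$, and constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $\widehat q$ be any threshold rule, possibly randomized, with $\Prob\{0\le\widehat q<1\}\ge1/2$ under each $\PP_\theta$. Then
\[
\sup_\theta\Big|\inf_{\Pt\in\BB_{c,r}(\PP_\theta)}\Prob\{s(Z_{\mathrm{test}})\le\widehat q\}-(1-\alpha)\Big|\ \ge\ \frac{c_0}{\sqrt n\,\log n}.
\]
\end{theorem}

The obstruction is a kink in the worst-case probability as a function of $\PP$. That kinks preclude unbiased estimation is known \cite{hirano}, and we borrow from \cite{lepski,cai} the idea of quantifying this through polynomial approximation of $|x|$. We do not claim that the logarithmic factor is optimal.

\appendix
\section{Proofs}\label{sec:proofs}

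We use three forms of the central limit theorem. Let $W=\sum_jX_j$ be a sum of i.i.d.\ centered variables, with $\operatorname{Var}W=w^2>0$ and $\mathcal L:=w^{-3}\sum_j\EE|X_j|^3$. Put $\delta(x):=|\Prob\{W>wx\}-\bar\Phi(x)|$. Then
\begin{equation}\label{eq:clt}
\delta(x)\le\frac{\mathcal L}2,\qquad \delta(x)\le\frac{32\,\mathcal L}{1+|x|^3},\qquad \int_\RR\delta(x)\,\mathrm dx\le\mathcal L .
\end{equation}
These are from \cite{shevtsova}, \cite{michel} and \cite{goldstein}, respectively, with the first two constants rounded up. In all our applications $|X_j|\le1$, so that $\mathcal L\le1/w$. The third bound then gives $\EE|W|\ge w\sqrt{2/\pi}-1$, that is,
\begin{equation}\label{eq:mad}
\EE W_+=\EE(-W)_+\ge\frac{w}{\sqrt{2\pi}}-\frac12 .
\end{equation}

\subsection{Proofs of Section~\ref{sec:wc}}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
(i) If $s(z')>t$, then $d_t(z)\le c(z,z')$. Hence, whenever $c(z,z')<\infty$,
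\[
\one\{s(z')>t\}\le\Big(1-\frac{d_t(z)}L\Big)_++\frac{c(z,z')}L .
\]
Let $\QQ\in\BB_{c,r}(\Pn)$ and integrate against an optimal coupling of $\Pn$ and $\QQ$. This gives $\QQ(s>t)\le\Psi_t(L)/n\le\alpha$, so $\Quant(1-\alpha;\QQ)\le t$.

(ii) Write the sorted prices as $d_{(1)}\le\dots\le d_{(n)}$, so that $L=d_{(k+1)}$. We have $L\le b$ because $\{s>t\}$ is nonempty. If $L=\infty$, then $\Psi_t(L)$ is the number of finite prices, which is at most $k$, and we are done. Otherwise put
\[
B:=\sum_{j\le k}d_{(j)}+(n\alpha-k)L .
\]
Suppose that $B<nr$. Move the $k$ cheapest atoms, and a fraction slightly larger than $n\alpha-k$ of the next one, to points of $\{s>t\}$ that nearly attain their prices. This produces $\QQ\in\BB_{c,r}(\Pn)$ with $\QQ(s>t)>\alpha$. Then $\Quant(1-\alpha;\QQ)>t$, a contradiction.

Therefore $nr\le B\le n\alpha L$, and so $L\ge r/\alpha$. Thus $L$ is an infimum of values of $c$ that are all at least $r/\alpha$, which gives $L\ge a$. Finally, $\Psi_t(L)=n\alpha+(nr-B)/L\le n\alpha$.
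\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
The right side is nonnegative because $r/b\le\alpha$, so we may assume that $R\ne\emptyset$. Choose $i_0\in R$ with the smallest value of $s(z_{i_0}')$, and put $t:=q_{i_0}\in\RR$. Every $j\in R$ has $s(z_j')\ge s(z_{i_0}')>t$, and hence $d_t(z_j)\le C_j$. Proposition~\ref{prop:dual}(ii), applied to $(z_j)_{j\ne i_0}$, gives $L\in[a,b]$ with
\[
\sum_{j\in R\setminus\{i_0\}}\Big(1-\frac{C_j}L\Big)_+\le n\alpha-\frac{nr}L .
\]
Since $1=(1-x)_++\min\{x,1\}$, it follows that
\[
|R|-1\le n\alpha+\sum_{i=1}^N\min\Big\{\frac{C_i}L,1\Big\}-\frac{nr}L .
\]
If $L=\infty$, then $b=\infty$ and the claim follows. Otherwise we use
\[
\min\Big\{\frac{C_i}L,1\Big\}\le\frac{C_i}b+\Big(1-\frac Lb\Big)\min\Big\{\frac{C_i}L,1\Big\},
\qquad \frac{nr}L=\frac{nr}b+\Big(1-\frac Lb\Big)\frac{nr}L ,
\]
to obtain
\[
|R|-1\le n\alpha+\frac1b\Big(\sum_iC_i-nr\Big)+\Big(1-\frac Lb\Big)\Big[\sum_i\min\Big\{\frac{C_i}L,1\Big\}-\frac{nr}L\Big].
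\]
The square bracket is at most $D_p(C_1/a,\dots,C_N/a)$, as the choice $\lambda=a/L$ shows. We conclude using $0\le1-L/b\le\kappa$ and $D_p\ge0$.
\end{proof}

The proof of Proposition~\ref{prop:deletion} integrates the tail of a sum whose law changes with the level at which the tail is evaluated. We therefore need a bound with the supremum inside the integral.

\begin{lemma}[Tail envelope]\label{lem:envelope}
Let $\sigma>0$. Let $T(t)$ be the supremum of $\Prob\{W>t\}$ over all centered sums $W$ of i.i.d.\ $[0,1]$-valued variables with $\operatorname{Var}W\le\sigma^2$. Then
\[
\int_0^\infty T(t)\,\mathrm dt\le\frac\sigma{\sqrt{2\pi}}+7 .
\]
\end{lemma}

\begin{proof}
Fix $t>0$. Sums of variance zero do not contribute, so let $\operatorname{Var}W=w^2\in(0,\sigma^2]$. Put $x:=t/w$ and $x_0:=t/\sigma\le x$. By \eqref{eq:clt} and Cantelli's inequality, $\Prob\{W>t\}$ is at most each of
\[
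\text{(A)}\ \ \bar\Phi(x)+\frac{x}{2t},\qquad
\text{(B)}\ \ \bar\Phi(x)+\frac{32}{tx^2},\qquad
\text{(C)}\ \ \frac1{1+x^2}.
\]
Since $\int_0^\infty\bar\Phi(t/\sigma)\,\mathrm dt=\sigma/\sqrt{2\pi}$, it suffices to bound the integral of $e(t):=T(t)-\bar\Phi(x_0)$.

For $t\ge4\sigma$, (B) gives $e(t)\le32\sigma^2/t^3$. This range contributes at most $1$.

For $\sigma\le t\le4\sigma$, (A), (B) and $\min\{x/2,32/x^2\}\le2$ give $e(t)\le2/t$. This range contributes at most $2\log4<2.8$.

For $t\le\sigma$ we have $\bar\Phi(x_0)\ge\bar\Phi(1)>0.158$. If $x\ge5/2$, then (C) is at most $4/29<\bar\Phi(x_0)$. On $[x_0,5/2]$ the bound (A) is convex in $x$, so it is at most the larger of its two endpoint values. These are $\bar\Phi(x_0)+1/(2\sigma)$ and $\bar\Phi(5/2)+5/(4t)$, where $\bar\Phi(5/2)<0.007$. As $T\le1$, we get
\[
e(t)\le\frac1{2\sigma}+\Big(\min\Big\{1,\frac5{4t}\Big\}-0.15\Big)_+ .
\]
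This range contributes at most $\frac12+\int_{0.15}^1\frac5{4u}\,\mathrm du<2.9$. The three contributions sum to less than $7$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deletion}]
\emph{Step 1: rounding.} Independently replace each $\xi_i\in(0,1)$ by a Bernoulli variable with mean $\xi_i$. This preserves $\mu$. For every $\lambda\in[0,1]$, the conditional mean of the new value of $\min\{\lambda\xi_i,1\}$ equals its old value. By Jensen's inequality, $\EE D_p$ does not decrease. We may thus assume that $\xi_i=f(U_i)$, where the $U_i$ are i.i.d.\ uniform on $(0,1)$ and $f$ is nonincreasing with values in $\{0\}\cup[1,\infty)$ and $\int_0^1f=\mu$.

\medskip\noindent\emph{Step 2: deleting the largest terms.} Call $i$ \emph{deleted} if $\sum_{j:\,U_j\ge U_i}\xi_j>np$. The terms that are not deleted sum to at most $np$, as one sees from the one among them with the smallest $U_i$. Bound $\min\{\lambda\xi_i,1\}$ by $1$ for deleted indices and by $\lambda\xi_i$ for the others. This shows that $D_p$ is at most the number of deleted indices. By symmetry,
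\[
\frac1N\EE D_p\le\int_0^1\Prob\{N\text{ is deleted}\mid U_N=v\}\,\mathrm dv .
\]

\medskip\noindent\emph{Step 3: reduction to bounded summands.} Condition on $U_N=v$. If $f(v)=0$, then $N$ is not deleted. Otherwise $f(v)\ge1$, and the variables
\[
y_j:=\frac{f(U_j)}{f(v)}\,\one\{U_j>v\},\qquad j=1,\dots,n,
\]
are i.i.d.\ with values in $[0,1]$. Because $\int_0^vf\ge vf(v)$, their mean $m$ satisfies $m+v\le\mu/f(v)$. In particular $m\le p\le1/2$, so
\[
\operatorname{Var}\sum_jy_j\le nm(1-m)\le np(1-p)=:\sigma^2 .
\]
Almost surely, $N$ is deleted exactly when $1+\sum_jy_j>np/f(v)$. If $(1+\eta)\mu\le p$ with $\eta\ge0$, this implies
\begin{equation}\label{eq:dev}
\sum_{j=1}^ny_j>(1+\eta)\,n\,(m+v)-1 .
\end{equation}

\medskip\noindent\emph{Step 4: integration.} Take $\eta=0$. For $nv>1$, the event \eqref{eq:dev} has probability at most $T(nv-1)$. By Lemma~\ref{lem:envelope},
\[
\frac1N\EE D_p\le\frac1n\Big(1+\int_0^\infty T(t)\,\mathrm dt\Big)\le\frac1n\Big(\frac\sigma{\sqrt{2\pi}}+8\Big),
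\]
which is the first claim.

For $\eta>0$ put $\vartheta:=2\eta/(1+\eta)<2$. Then $(e^\vartheta-1)/\vartheta\le\sum_{j\ge0}(\vartheta/2)^j=1+\eta$, and so
\[
\EE e^{\vartheta\sum_jy_j}\le e^{nm(e^\vartheta-1)}\le e^{\vartheta(1+\eta)nm}.
\]
By Markov's inequality, \eqref{eq:dev} has probability at most $\min\{1,e^{-\vartheta((1+\eta)nv-1)}\}$. The integral of this bound over $v>0$ is
\[
\frac{1+1/\vartheta}{(1+\eta)n}\le\frac1n\Big(1+\frac1{2\eta}\Big).\qedhere
\]
\end{proof}

\subsection{Proofs of Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw $(Z_i,Z_i')_{i=1}^N$ i.i.d.\ from an optimal coupling of $\PP$ and $\Pt$. The costs $C_i$ are i.i.d.\ with mean at most $r$. For each $i$, the pair $\big((Z_j)_{j\ne i},Z_i'\big)$ has the joint law of the calibration sample and the test point. With $R$ as in Proposition~\ref{prop:count}, this gives
\begin{equation}\label{eq:sym}
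\Prob\{s(Z_{\mathrm{test}})>\widehat q_{\alpha,r}\}=\frac{\EE|R|}N .
\end{equation}
Since $\EE\sum_iC_i-nr\le r$, Proposition~\ref{prop:count} yields
\[
\frac{\EE|R|}N\le\frac{1+n\alpha+r/b}N+\frac\kappa N\,\EE D_p\Big(\frac{C_1}a,\dots,\frac{C_N}a\Big).
\]
If $\kappa=0$, both claims follow. If $\kappa>0$, then $a<\infty$ and $0<p\le\alpha\le1/2$. The variables $C_i/a$ have mean at most $p$ in the setting of \eqref{eq:main}, and at most $p/(1+\eta)$ in the setting of \eqref{eq:slack}. Proposition~\ref{prop:deletion} gives both bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:level}]
Given the calibration sample, replacing $\widetilde\PP$ by $\Pt$ changes the coverage by at most $\rho$. It therefore suffices to show that the miscoverage under $\widetilde\PP$ is at most $\alpha-\rho$. If the standing assumption of Section~\ref{sec:shifts} fails for the level and budget used, the miscoverage is zero. Otherwise Theorem~\ref{thm:main} applies.

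For (i), lowering the level from $\alpha$ to $\beta$ does not decrease $a$, so it does not increase $\kappa$, $p$ or $\Delta_n$. By \eqref{eq:main}, the miscoverage is at most $\beta+1/n+\Delta_n+8\kappa/n=\alpha-\rho$. For (ii), apply \eqref{eq:slack} with budget $(1+\eta)r$ and use $\kappa\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:special}]
For the LP cost, $a=b=1$. By Proposition~\ref{prop:dual}, $\widehat q_{\alpha,r}\le t$ holds exactly when $\{s>t\}$ is empty or at most $n(\alpha-\rho)$ prices are zero. The threshold is therefore unchanged when $\alpha$ is replaced by $\alpha':=\rho+\lfloor n(\alpha-\rho)\rfloor/n$. At level $\alpha'$, the right side of \eqref{eq:main} is
\[
\frac{n(1-\alpha')-\rho}{n+1}=\frac{\lceil n(1-\alpha+\rho)\rceil}{n+1}-\rho .
\]
For the $\infty$-Wasserstein cost, $a=b=\infty$, and the same argument applies with $\alpha'$ decreasing to $\lfloor n\alpha\rfloor/n$. Part (ii) follows from \eqref{eq:main}, since $\kappa\le1$, $p\le\alpha\le1/2$ and $r/b\le\alpha$.
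\end{proof}

\subsection{Proofs of Section~\ref{sec:sharp}}

Both theorems use the following configuration. Identify a line through the origin of $\cZ$ isometrically with $\RR$. Choose $0<h_0\le h_1$ with $g(h_0)\ge r/\alpha$, and put
\[
a':=g(h_0),\qquad b':=g(h_1),\qquad p':=r/a'\le\alpha,\qquad\kappa':=1-a'/b' .
\]
By Definition~\ref{def:range}, $(p',\kappa')$ can be made arbitrarily close to $(p,\kappa)$. For an integer $K\ge1$, call $h_1,2h_1,\dots,Kh_1$ the \emph{peaks}, and let $\nu$ be the uniform distribution on them. Define
\[
s(0):=1,\qquad s(jh_1):=\frac j{K+1}\quad(1\le j\le K),\qquad s:=0\ \text{ elsewhere on }\cZ .
\]
A move that raises the score costs at least $a'$ if it starts at $-h_0$. It costs at least $b'$ if it starts at a peak or at $-h_1$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The lower bound follows from \eqref{eq:main}. We prove the upper bound first for general radial costs and then for the identity score.

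\medskip\noindent\emph{Step 1: radial costs.} Let $\PP:=p'\delta_{-h_0}+(1-p')\nu$ and $\Pt:=p'\delta_0+(1-p')\nu$. Couple them by moving $-h_0$ to $0$ and fixing the peaks. This costs $p'a'\le r$. Draw $N$ pairs from this coupling, so that \eqref{eq:sym} holds. Let $M\sim\mathrm{Bin}(N,p')$ be the number of $i$ with $Z_i=-h_0$. We work on the event that no peak is drawn twice, whose probability tends to $1$ as $K\to\infty$.

Suppose that $Z_i=-h_0$, and take $t=K/(K+1)$. All prices are at least $a'$, so $\Psi_t(a')=np'\le n\alpha$. By Proposition~\ref{prop:dual}(i), $q_i\le t<s(Z_i')$, and so $i\in R$.

Suppose instead that $Z_i$ is the $j$-th highest of the sampled peaks, and take $t=s(Z_i)-1/(K+1)\ge0$. Among the other points, $j-1$ have price zero, $M$ have price at least $a'$, and the rest have price at least $b'$. Hence
\[
\Psi_t(a')\le j-1+np',\qquad \Psi_t(b')\le j-1+np'-\kappa'(np'-M).
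\]
Thus $i\in R$ whenever $j-1\le n(\alpha-p')+\kappa'(np'-M)_+$. Altogether,
\[
|R|\ge\min\{N,V\},\qquad V:=M+n(\alpha-p')+\kappa'(np'-M)_+ .
\]
If $M\le np'$, then $V\le n\alpha<N$. If $M>np'$, then $V-N\le M-Np'-N/2$, because $p'+n\alpha\le N/2$. Using $(x-N/2)_+\le x^2/(2N)$, we get $\EE(V-N)_+\le\operatorname{Var}(M)/(2N)\le1/8$. Moreover, by \eqref{eq:mad},
\[
\EE V=n\alpha+p'+\kappa'\,\EE(np'-M)_+\ge n\alpha+\kappa'\,\EE(Np'-M)_+\ge n\alpha+\kappa'\sqrt{\frac{Np'(1-p')}{2\pi}}-\frac12 .
\]
Let $K\to\infty$ and then $(p',\kappa')\to(p,\kappa)$. Since $\alpha\le1/2$ and $\Delta_n\le1/5$, we obtain
\begin{equation}\label{eq:lower}
1-\mathrm{Cov}_n^\star\ge\frac{n\alpha-5/8}N+\Delta_n\sqrt{\frac nN}\ge\alpha+\Delta_n-\frac{\alpha+5/8+\Delta_n}N\ge\alpha+\Delta_n-\frac2n .
\end{equation}

\medskip\noindent\emph{Step 2: Wasserstein shifts of the scores.} Now let $\cZ=\RR$, $s(z)=z$ and $g(x)=x^\ell$, so that $\kappa=1$ and $p=\alpha$. Take $p'\in[n\alpha/N,\alpha)$ and $h:=(r/p')^{1/\ell}$. Let $\PP$ put mass $p'$ at $0$ and spread the rest uniformly over $-H,-2H,\dots,-KH$. Obtain $\Pt$ by moving the atom at $0$ to $h$, at cost $r$. Draw $N$ pairs from this coupling, let $M$ be the number of $i$ with $Z_i=0$, and work on the event that no negative point is drawn twice.

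If $Z_i=0$, take $t=(r/\alpha)^{1/\ell}<h$. All prices are at least $r/\alpha$, so $\Psi_t(r/\alpha)=n\alpha$ and $i\in R$. If $Z_i<0$ has $j-1$ sample points above it, take $t=Z_i-H/2$ and $L=(H/2)^\ell$. Then $\Psi_t(L)=j-1+nr/L$. For $H$ large enough, this is at most $n\alpha$ for all $j\le\lceil n\alpha\rceil$. Hence
\[
|R|\ge\max\{M,\lceil n\alpha\rceil\}\ge n\alpha+(M-Np')_+ .
\]
Apply \eqref{eq:mad}, and let $K\to\infty$ and then $p'\uparrow\alpha$. This gives \eqref{eq:lower} again.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
If $g$ takes a single nonzero value $b$, then monotonicity and lower semicontinuity give $g(x)=b\cdot\one\{x>\varepsilon\}$. In this case $\kappa=0$ for every allowed $r$. If $g$ takes two values $0<g_1<g_2$, choose $r=\alpha g_1$. Then $a=g_1<b$ and $p=\alpha$, so $\Delta_n$ is a positive multiple of $n^{-1/2}$. Theorem~\ref{thm:sharp} gives the claim in both cases.
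\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Since $\kappa>0$, we can choose the configuration with $a'<b'$. Then $h_0<h_1$, $p'>0$ and $\kappa'>0$. Fix any $K$, put $\omega:=(1+p')/2$, and let
\[
\PP_\theta:=\theta\,\delta_{-h_0}+(\omega-\theta)\,\delta_{-h_1}+(1-\omega)\,\nu,\qquad0\le\theta\le\omega .
\]

\medskip\noindent\emph{Step 1: the worst case has a kink.} Suppose that a coupling of cost at most $r$ raises the score of mass $x_0$ from $-h_0$ and of mass $x_1$ from elsewhere. Then $x_0\le\theta$ and $a'x_0+b'x_1\le r$. It follows that
\[
x_0+x_1\le\min\{\theta,p'\}+\frac{a'}{b'}(p'-\theta)_+=p'-\kappa'(p'-\theta)_+=:m(\theta).
\]
So every $\QQ\in\BB_{c,r}(\PP_\theta)$ satisfies $\QQ(s>t)\le\PP_\theta(s>t)+m(\theta)\one\{0\le t<1\}$ for all $t$. Equality holds for all $t$ at once if we move mass $\min\{\theta,p'\}$ from $-h_0$ and mass $(a'/b')(p'-\theta)_+$ from $-h_1$ to the origin. The worst-case miscoverage of the rule is therefore
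\[
A(\theta)+G(\theta)\,m(\theta),
\]
where $A(\theta)$ is its miscoverage when $\Pt=\PP_\theta$, and $G(\theta):=\Prob\{0\le\widehat q<1\}$. Let $E$ denote the supremum in the statement, so that $|A+Gm-\alpha|\le E$ on $[0,\omega]$.

\medskip\noindent\emph{Step 2: the rule is smooth in $\theta$.} Both $A$ and $G$ are expectations of $[0,1]$-valued functions of $N$ i.i.d.\ draws from $\PP_\theta$. They are thus polynomials in $\theta$. Put
\[
\varphi:=\frac{\one_{\{-h_0\}}}{p'}-\frac{\one_{\{-h_1\}}}{\omega-p'},\qquad
\chi:=\frac1{p'}+\frac1{\omega-p'},\qquad \tau:=\frac1{10\sqrt{\chi N}} .
\]
The likelihood ratio of $\PP_{p'+\zeta}^{\otimes N}$ to $\PP_{p'}^{\otimes N}$ is $\Lambda_\zeta=\prod_{i\le N}(1+\zeta\varphi(Z_i))$, and this formula extends to complex $\zeta$. Under $\PP_{p'}$, the function $\varphi$ has mean $0$ and variance $\chi$. For complex $|\zeta|\le2\tau$ we therefore have
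\[
\EE|\Lambda_\zeta-1|^2=(1+\chi|\zeta|^2)^N-1\le e^{1/25}-1<\frac1{16}.
\]
By the Cauchy--Schwarz inequality, $A(p'+\zeta)$ and $G(p'+\zeta)$ are within $1/4$ of $A(p')$ and $G(p')$. As $G(p')\ge1/2$, we get $|G(p'+\zeta)|\ge1/4$. Hence
\[
F(\zeta):=\frac{\alpha-A(p'+\zeta)}{G(p'+\zeta)}
\]
is analytic and bounded by $5$ on the disk $|\zeta|\le2\tau$. By Cauchy's estimates, its Taylor polynomial of degree $J$, which has real coefficients, is within $5\cdot2^{-J}$ of $F$ on $[-\tau,\tau]$.

\medskip\noindent\emph{Step 3: polynomial approximation.} For large $n$ we have $[p'-\tau,p'+\tau]\subseteq[0,\omega]$. Step~1 then gives $|F(\zeta)-m(p'+\zeta)|\le4E$ on $[-\tau,\tau]$, where
\[
m(p'+\zeta)=p'+\frac{\kappa'}2\zeta-\frac{\kappa'}2|\zeta| .
\]
By Bernstein's theorem \cite{bernstein}, there is an absolute constant $c_1>0$ such that every polynomial of degree at most $J$, with $J\ge1$, differs from $|x|$ by at least $c_1/J$ somewhere on $[-1,1]$. After rescaling,
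\[
4E+5\cdot2^{-J}\ge\frac{c_1\kappa'\tau}{2J}.
\]
Take $J=\lceil\log_2n\rceil$. Then $5\cdot2^{-J}\le5/n$, while the right side is of order $1/(\sqrt n\log n)$ with a constant that does not depend on the rule. This proves the claim for all large $n$.
\end{proof}

\end{document}
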